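# NETWORK INTERDICTION GAMES WITH MULTIPLE EVADERS: DISJOINT ROUTES WITH BOUNDED CORRELATION

Claude

*Autonomous unpublished manuscript*

A smuggling organization sends $r$ evaders through a network in which $m$ interdictors, whose inspections succeed independently, each watch one arc. The organization's utility is a nondecreasing concave function of the number of evaders who get through. Washburn and Wood left this game open even for $m=1$. We solve that case exactly. For general $m$ we prove a probabilistic form of Menger's theorem. If no arc carries more than $(1-\epsilon)/(r-1)$ of a unit flow, then $r$ arc-disjoint routes can be sampled efficiently so that any $j$ arcs lie on different routes with at most a constant times the probability under independent routing. The constant depends only on $j$ and $\epsilon$. When an optimal single-evader flow meets this condition, we obtain the value of the game, and strategies for both players, to within a factor depending only on $m$ and $\epsilon$. In planar networks the factor tends to 1 as $mr$ times the largest arc flow tends to 0. The condition is sharp: at $\epsilon=0$, with all-or-nothing inspections, the value is NP-hard to approximate within an exponential factor, already for $r=m=2$.

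---

This paper studies network interdiction when the smuggler cares about risk. A "narco" dispatches several evaders from node $s$ to node $t$ on the same day, while a coordinator assigns interdictors to arcs. An interdictor on arc $k$ detects a passing evader with probability $p_k$. Each additional loss hurts the narco at least as much as the previous one. In the extreme case, he only wants some shipment to arrive.

Washburn and Wood (1995) solved the game with one evader and one interdictor by a maximum flow computation with capacities $1/p_k$. They noted that a narco who counts only average losses can route several evaders independently, but that one with a concave utility needs dependent routes, possibly arc-disjoint ones. They left that problem open (their Section 3.3), and they treated several interdictors only against a single evader. The later interdiction and inspection games known to us have a single evader or a payoff linear in the amount intercepted; see, for instance, Bertsimas, Nasrabadi and Orlin (2016), Guo et al. (2016), Matuschke (2022), and Bahamondes and Dahan (2024). Multiroute flows (Kishimoto 1996, Aggarwal and Orlin 2002) are mixtures of disjoint routes, but they control only the probability that each single arc is used.

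Against several interdictors, the narco has two conflicting needs. His routes should be disjoint, so that one inspection cannot catch two evaders. They should also be nearly independent, so that two inspections cannot be coordinated against him.

For example, let $n$ parallel arcs with $p_k=1/n$ be followed by $n^2$ parallel arcs with $p_k=1$. Suppose that a successful inspection catches everyone on its arc, that $r=m=2$, and that the narco loses only if both evaders are caught. Two independent copies of the single-evader strategy can be made to lose with probability at least $n^{-3}$. A standard multiroute decomposition mixes $O(n^2)$ pairs of routes, and can be made to lose with probability $\Omega(n^{-2})$. The value of the game is about $2n^{-4}$.

Our main result, Theorem 2, is that both needs can be met at once, up to a constant, in networks of any size and shape. The only hypothesis is that each arc carry slightly less than a fraction $1/(r-1)$ of the flow, which is the condition under which the flow guarantees that $r$ disjoint routes exist. Under this hypothesis the network affects the value of the game, up to a bounded factor, only through the maximum flow value of Washburn and Wood (Theorem 3). A single routing strategy serves for all concave utilities and all $m$.

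The rounding methods known to us do not give Theorem 2. Independent path selection (Raghavan and Thompson 1987) lets routes collide. Dependent rounding (Gandhi et al. 2006) controls correlation only among arcs at a common node. Chekuri, Vondrák and Zenklusen (2011) obtain concentration for matchings by breaking long alternating paths, but doing that to a flow would violate flow balance. Our bound resembles the "spread" condition of Frankston et al. (2021), restricted to arcs on different routes. The proof borrows halving by Euler partitions (Gabow 1976) and the repair of parities with disjoint spanning trees (Jaeger 1979). Its constants are very large, so for general networks the result is a structural one. We obtain asymptotically exact constants only for planar networks.

Section 1 defines the game, and Section 2 solves it for one interdictor. Section 3 proves the routing theorem. Section 4 applies it to multiple interdictors, treats planar networks, and shows that the hypothesis cannot be relaxed. Section 5 lists open problems.

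## 1. DEFINITIONS AND NOTATION

Let $G=(N,A)$ be a directed network, with parallel arcs allowed, in which $t$ is reachable from $s$. A *route* is a simple $s$-$t$ path. Flows are nonnegative and run from $s$ to $t$, and a *unit flow* has value 1. A flow is *acyclic* if its support contains no directed cycle. Canceling cycles makes any flow acyclic without increasing it on any arc. The set of forward arcs of an $s$-$t$ cut $C$ is $A_C$. We write $(r)_j=r(r-1)\cdots(r-j+1)$ and $x^+=\max\{x,0\}$.

In the zero-sum game $Q_{r,m}$, the coordinator **P1** places $m$ interdictors on arcs, with repetition allowed. Simultaneously, the narco **P2** chooses $r$ routes. An interdictor on arc $k$ draws an *effectiveness* $\rho_k\in[0,1]$ from a given finite distribution with mean $p_k>0$. He then detects each evader on that arc independently with probability $\rho_k$. Thus $\rho_k\equiv p_k$ gives independent detections, and $\rho_k\in\{0,1\}$ gives *all-or-nothing* inspections. The draws and detections of different interdictors are independent.

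Let $X$ be the number of evaders detected at least once. If $U$ is the narco's nondecreasing concave utility, he pays $\varphi(X)=U(r)-U(r-X)$. The value of the game is denoted $v^*$. Since $\varphi$ is nondecreasing and convex with $\varphi(0)=0$,

$$\varphi(x)=\sum_{j=1}^r a_j(x-j+1)^+,\qquad a_j=\varphi(j)-2\varphi(j-1)+\varphi(j-2)\ge 0, \tag{1}$$

where $\varphi(-1)=0$.

We use the single-evader solution of Washburn and Wood in the following form. Let $f$ be the maximum flow value under capacities $1/p_k$. An *optimal single-evader flow* is an acyclic unit flow $\mathbf y^*$ with

$$p_ky_k^*\le 1/f\quad\text{for all }k\in A. \tag{2}$$

Let $x_k^*=1/(p_kf)$ on the forward arcs of a minimum cut, and let $x^*_k=0$ elsewhere. An interdictor placed according to $\mathbf x^*$ detects an evader on any route with probability at least $1/f$.

Finally, put $\beta=\max_k y_k^*$. Because $f\mathbf y^*$ saturates a minimum cut, $1/f\le\beta\le 1/(f\min_k p_k)$.

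## 2. MULTIPLE EVADERS AND A SINGLE INTERDICTOR

With one interdictor, correlations between arcs do not matter, and standard flow arguments suffice. Let $g_k(n)$ be the expected loss when $n$ evaders use arc $k$ and it is inspected. If $Y$ is binomial with parameters $n$ and $\rho_k$, given $\rho_k$, then

$$g_k(n+1)-g_k(n)=E\big[\rho_k\,(\varphi(Y+1)-\varphi(Y))\big].$$

This is nonnegative and nondecreasing in $n$. Extend $g_k$ to $[0,r]$ by linear interpolation. It is then a maximum of $r$ affine functions, so the following is a linear program.

### Problem LP1

$$\begin{aligned}&\bar v=\min_{\mathbf z,v}\ v\\ &\text{subject to}\quad \mathbf z\text{ is a flow of value }r\\ &\qquad z_k\le r,\quad g_k(z_k)\le v\quad\text{for all }k\in A.\end{aligned}$$

**Theorem 1.** *The value of $Q_{r,1}$ is $\bar v$. Optimal strategies can be found in time polynomial in $r$ and the input size, and* **P1** *needs to inspect only one cut.*

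**Proof.** Let $\mathbf z$ be an acyclic optimal solution. By flow integrality, $\mathbf z$ can be written in polynomial time as a convex combination of integer flows of value $r$ lying between $\lfloor\mathbf z\rfloor$ and $\lceil\mathbf z\rceil$. Each of these is a sum of $r$ routes. Since $g_k$ is affine between consecutive integers, this mixture loses $g_k(z_k)\le\bar v$ against arc $k$. If $\bar v=0$ we are done.

Otherwise, let $u_k\in(0,r]$ be the unique solution of $g_k(u_k)=\bar v$, with $u_k=\infty$ if $g_k(r)<\bar v$. A minimum cut $C$ for these capacities has capacity at most $r$. If it did not, some acyclic flow of value $r$ would lie strictly below every capacity, and would improve on $\bar v$.

For $k\in A_C$, let $\gamma_k>0$ be the left derivative of $g_k$ at $u_k$. Inspect $k$ with probability $x_k=\lambda/\gamma_k$, where $\lambda$ is a normalizing constant. Any $r$ routes have arc loads $n_k$ with $\sum_{k\in A_C}n_k\ge r$. By convexity,

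$$\sum_{k\in A_C}x_kg_k(n_k)\ge\bar v+\lambda\sum_{k\in A_C}(n_k-u_k)\ge\bar v.\qquad\blacksquare$$

## 3. DISJOINT ROUTES WITH BOUNDED CORRELATION

Given an acyclic unit flow $\mathbf y$, a *Markovian route* starts at $s$ and leaves each node by an arc chosen with probability proportional to its flow. It uses arc $k$ with probability $y_k$. For $r$ independent Markovian routes, the expected number of ways to find arcs $k_1,\dots,k_j$ on $j$ different routes is $(r)_j\prod_i y_{k_i}$. The next theorem matches this benchmark, up to a constant, with routes that never share an arc.

**Theorem 2.** *There are constants $\kappa_1\le\kappa_2\le\cdots$, with $\kappa_j=2^{O(j^3\log(j+1))}$, for which the following holds. Let $r\ge2$ and $0<\epsilon<1$, and let $\mathbf y$ be a unit flow with $(r-1)y_k\le1-\epsilon$ for all $k$. Then there is a distribution on sets of $r$ arc-disjoint routes such that, for every $j\le r$ and all distinct arcs $k_1,\dots,k_j$,*

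$$P(k_1,\dots,k_j\text{ lie on }j\text{ different routes})\le\kappa_j\,\epsilon^{-2j}\prod_{i=1}^j(ry_{k_i}). \tag{3}$$

*It can be sampled in expected time polynomial in the input size and $1/\epsilon$.*

The restriction to different routes is necessary, since arcs in series are always used together.

The plan is to draw enough independent routes that no arc is overloaded, and then to discard half of the resulting flow repeatedly. Each halving must be almost exact on heavily loaded arcs, yet look like independent sampling from the viewpoint of any $j$ arcs.

For the rest of this section, we make $\mathbf y$ acyclic and delete the arcs with no flow. We also subdivide each arc by a *midpoint* node, so that arc loads become node loads. An original arc is identified with its first half.

### 3.1. Bundles and Linkings

A *bundle* $H$ is a finite set of distinguishable copies of arcs, called *strands*, such that every node $i\ne s,t$ has the same number $n_H(i)$ of entering and leaving strands. Its *size* $|H|=n_H(s)=n_H(t)$ is the number of strands leaving $s$. A *linking* matches the entering strands with the leaving strands at every node other than $s$ and $t$. It divides $H$ into $|H|$ routes. Under a uniformly random linking, a route traced backward is a *backward walk*: at each node it takes a uniformly chosen entering strand.

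Let $M$ be a set of $j$ strands, called *marks*. Define $\pi_H(M)$ as the probability that a uniform linking puts the marks on $j$ different routes, with $\pi_H(M)=0$ if $M\not\subseteq H$. If $H'\subseteq H$ is a bundle, then so is $H\setminus H'$. Hence

$$\pi_{H'}(M)>0\quad\text{implies}\quad\pi_H(M)>0. \tag{4}$$

Our first lemma says that if any linking separates the marks, then a random one has a fair chance of doing so, however large the network.

**Lemma 1.** *If $|M|=j$ and $\pi_H(M)>0$, then $\pi_H(M)\ge c_j$, where $c_j=(j+1)^{-j(j+2)}$.*

**Proof.** Generate the linking as follows. Put $|H|$ white tokens at $s$, and process the strands in topological order of their tails. Each strand carries a uniformly chosen token from its tail to its head. A token turns black when it crosses a mark. The run *succeeds* if every mark receives a white token, which has probability $\pi_H(M)$. Call a state *viable* if success is still possible.

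For $Z\subseteq N$, define

$$\begin{aligned}\sigma(Z)={}&\#\{\text{white tokens in }Z\}+\#\{\text{unused unmarked strands entering }Z\}\\&-\#\{\text{unused marks with tail in }Z\}.\end{aligned}$$

If no mark has yet received a black token, the state is viable exactly when $\sigma(Z)\ge0$ for all $Z$. Necessity is clear. For sufficiency, the max-flow min-cut theorem gives strand-disjoint paths, along unused unmarked strands, from distinct white tokens to the tails of the unused marks. Append the marks to these paths. At each node other than $t$, the tokens and the unused entering strands together are as numerous as the unused leaving strands. So the paths extend to a complete run, and that run succeeds.

In a viable state, call $Z$ *tight* if $\sigma(Z)=0$. Since $\sigma$ is submodular, tight sets are closed under intersection. A step along a strand $(i,i')$ changes $\sigma$ only as follows.

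- A white token on an unmarked strand lowers $\sigma(Z)$ by 1 when $i\in Z$ and $i'\notin Z$.
- A black token on an unmarked strand lowers $\sigma(Z)$ by 1 when $i\notin Z$ and $i'\in Z$.
- A white token on a mark changes nothing.

So along a successful run, tight sets stay tight. No white token leaves a tight set by an unmarked strand, and no black token enters one by an unmarked strand.

Call a step *critical* if both colors are present at $i$ and only one preserves viability. All other steps preserve viability automatically. A critical step picks the right color with probability at least $1/(j+1)$. Indeed, there are at most $j$ black tokens in all. If black is required, then $i$ lies in a tight set, which holds at most $j$ white tokens. By backward induction over the steps, it now suffices to show that every successful run has at most $j(j+2)$ critical steps.

If a white token $a$ lies in a tight set, let $Z_a$ be the smallest such set. Define the *index* of $a$ as the number of black tokens in $Z_a$ plus the number of unused marks with head in $Z_a$. This is at most $j$. Give all other white tokens index $j+1$. While $a$ is white its index cannot increase, because $Z_a$ can only shrink and the count for a fixed tight set cannot grow.

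Each critical step on an unmarked strand $(i,i')$ lowers some index:

- If black is required, some tight $Z$ contains $i$ but not $i'$. For a white token $a$ at $i$ we have $Z_a\subseteq Z$, so a black token leaves $Z_a$.
- If white is required, some tight $Z$ contains $i'$ but not $i$. If the token $a$ that moves had index $j+1$, its index falls. Otherwise the new $Z_a$ lies in both the old $Z_a$ and $Z$, so it omits a black token at $i$.

At the end of the run, no tight set contains a white token. Thus every token whose index falls eventually turns black, and there are at most $j$ such tokens. Each index falls at most $j+1$ times. Adding the $j$ steps on marks gives at most $j(j+2)$ critical steps. $\blacksquare$

### 3.2. Halving a Bundle

**Lemma 2.** *Let $q$ be a positive integer, and let $H$ be a bundle with $|H|\ge q^2$. A random bundle $H'\subseteq H$ can be sampled in polynomial time so that:*

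(a) *$|n_{H'}(i)-n_H(i)/2|\le q$ at every node with $n_H(i)\ge q^2$;*

(b) *for every $j\ge1$ and every set $M$ of $j$ strands of $H$,*

$$E\,\pi_{H'}(M)\le2^{-j}\pi_H(M)+3j^2q^{-1/4}.$$

**Proof.** *Step 1: the construction.* Call node $i$ a *hub* if $n_H(i)\ge q^2$. Both $s$ and $t$ are hubs. Choose a uniform linking $\omega$ at the other nodes. It joins the strands into *segments*, which run from hub to hub with no hub inside. The number of segments does not depend on $\omega$.

Form an undirected multigraph $\Gamma$ whose vertices are the hubs, with $s$ and $t$ identified, and whose edges are the segments. All its degrees are even. It is also $2q^2$-edge-connected. To see this, complete the linking arbitrarily, and take a nonempty set of hubs containing neither $s$ nor $t$. At least $q^2$ routes visit the set, and each has a segment entering it and a segment leaving it.

Every $2d$-edge-connected multigraph has $d$ edge-disjoint spanning trees (Tutte 1961, Nash-Williams 1961), which can be found in polynomial time (Edmonds 1965). Find $q^2$ such trees in $\Gamma$, taking them empty if $\Gamma$ has one vertex. Choose $q$ of them, $T_1,\dots,T_q$, uniformly at random.

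Put each edge outside the chosen trees in one of the classes $1,\dots,q$, uniformly and independently. For each $a$, add to class $a$ the subset of $T_a$ that makes all degrees in that class even. The remaining edges of the chosen trees form class 0, whose degrees are then even as well.

Within each class and at each vertex, pair entering segments with entering segments, and leaving with leaving, as far as possible. Either nothing is left over, or one of each kind is, and we pair those two. This divides the class into closed trails. Traverse each trail, and give a segment the sign $+1$ or $-1$ according to whether it is traversed forward or backward. At each vertex, the entering signs and the leaving signs of a class have the same sum, which is $-1$, $0$ or $1$.

Finally, multiply all the signs in each class by a fair random sign, independently for different classes. Let $H'$ be the union of the positive segments. It is a bundle, and at every hub $|n_{H'}(i)-n_H(i)/2|\le(q+1)/2\le q$. This proves (a).

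*Step 2: a few signs are nearly independent.* Fix $\omega$ and a set $S$ of segments. A given segment lies in a chosen tree with probability at most $1/q$. Two segments outside those trees share a class with probability $1/q$. So the segments of $S$ are in different classes, except with probability at most

$$\min\{1,|S|^2/q\}\le|S|/\sqrt q. \tag{5}$$

Given that they are, their signs are independent and fair.

*Step 3: only a few segments matter.* Fix $M$, and put $\eta=q^{-1/4}$. Let $R$ be the set of nonhubs from which a backward walk in $H$, stopped at its first hub, crosses a mark with probability at least $\eta$. This set does not depend on $\omega$. Let $S$ consist of the segments that contain a mark or visit $R$.

Trace a segment backward from its last strand, and pause when it first crosses a mark or reaches $R$. The trace pauses exactly when the segment belongs to $S$. Given a pause, the segment contains a mark with probability at least $\eta$. At most $j$ segments contain marks. Summing over all strands that enter hubs gives

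$$E|S|\le j/\eta. \tag{6}$$

Say that a linking has a *short clash* if one mark follows another on a route and all the nodes between them are in $R$. For a bundle $J\subseteq H$ containing $M$, let $\tau(J)$ be the probability that a uniform linking of $J$ has no short clash. Put $\tau(J)=0$ if $M\not\subseteq J$. Then $\pi_J(M)\le\tau(J)\le1$.

The number $\tau(J)$ depends only on which marks, and which strands incident with $R$, belong to $J$. So, given $\omega$, $\tau(H')$ is a function of the signs on $S$. Let $H''$ be obtained by keeping each segment independently with probability $1/2$. By (5) and (6),

$$E\,\pi_{H'}(M)\le E\,\tau(H'')+\frac{j}{\eta\sqrt q}. \tag{7}$$

*Step 4: independent signs.* All pairs $(\omega,H'')$ in which $H''$ is a union of segments of $\omega$ are equally likely. Hence, given $H''$, the restriction of $\omega$ to $H''$ is a uniform linking of $H''$ at the nonhubs. It follows that

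$$E\,\tau(H'')=P(M\subseteq H''\text{ and }\omega\text{ has no short clash}).$$

Complete $\omega$ by an independent uniform linking of $H$ at the hubs. The event that the marks lie on different routes and are all kept has probability $2^{-j}\pi_H(M)$.

It remains to bound the probability that two marks share a route without a short clash. In that case, the backward walk from the tail of some mark crosses another mark after first reaching a node outside $R$. From a nonhub outside $R$, the chance of crossing a mark before the next hub is less than $\eta$. From a hub, the chance of ever crossing a mark is at most $j/q^2$, because at most $j$ of the routes through that hub contain marks. Therefore

$$E\,\tau(H'')\le2^{-j}\pi_H(M)+j(\eta+j/q^2).$$

With (7), the total error is at most $2jq^{-1/4}+j^2q^{-2}$, which proves (b). $\blacksquare$

### 3.3. Proof of Theorem 2

*The algorithm.* Let $\ell_0$ be the least integer with $2^{\ell_0}\ge100/\epsilon^2$. Let $L\ge\ell_0$ be the least integer with $2^L\ge8\epsilon^{-2}\ln(2|A|)$.

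Draw $K=(r-1)2^L$ independent Markovian routes. The load on an arc is binomial with mean at most $(1-\epsilon)2^L$. By Bernstein's inequality, it exceeds $(1-\epsilon/2)2^L$ with probability at most $\exp(-\epsilon^22^L/8)$. So with probability at least $1/2$, no load exceeds this bound. Repeat the draw until that happens, and call the resulting bundle $H_L$.

For $\ell=L,L-1,\dots,\ell_0+1$, obtain $H_{\ell-1}$ from $H_\ell$ by Lemma 2 with $q_\ell=\lfloor2^{\ell/2-1}\rfloor$. Output any $r$ arc-disjoint routes in the support of $H_{\ell_0}$. The expected running time is polynomial.

*The routes exist.* Put $\delta_\ell=\sum_{h>\ell}2^{-h/2}$, so that $\delta_\ell<\epsilon/4$ for $\ell\ge\ell_0$. We claim that, for every midpoint $i$,

$$n_{H_\ell}(i)\le(1-\epsilon/2+\delta_\ell)2^\ell\quad\text{and}\quad|H_\ell|\ge(r-1-\delta_\ell)2^\ell. \tag{8}$$

This holds for $\ell=L$. Suppose that it holds for some $\ell>\ell_0$. Then $|H_\ell|\ge2^{\ell-2}\ge q_\ell^2$, so Lemma 2 applies. At a hub, including $s$, the halving error is at most $q_\ell\le(\delta_{\ell-1}-\delta_\ell)2^{\ell-1}$. Any other midpoint has load less than $2^{\ell-2}\le(1-\epsilon/2)2^{\ell-1}$ even before halving. This proves (8) for $\ell-1$.

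In $H_{\ell_0}$, every arc has load less than $(1-\epsilon/4)2^{\ell_0}$, and the size exceeds $r-1$ times that amount. So every cut has at least $r$ forward arcs in the support, and Menger's theorem supplies the routes.

*The correlation bound.* Fix distinct arcs $k_1,\dots,k_j$. Define

$$\Phi(H)=\sum_M\pi_H(M),$$

where $M$ ranges over the sets consisting of one strand of $H$ on each of these arcs.

The probability of a sequence of $K$ independent Markovian routes depends only on its arc loads $n_k$. Every sequence with those loads arises from the same number, $\prod_kn_k!$, of pairs consisting of a linking and an ordering of its routes. So, given their loads, the routes are distributed as under a uniform linking. Hence $E\Phi=(K)_j\prod_iy_{k_i}$ for an unconditioned draw, and

$$E\,\Phi(H_L)\le2K^j\prod_iy_{k_i}. \tag{9}$$

A term of $\Phi(H_\ell)$ that is zero stays zero, by (4). A positive term is at least $c_j$, by Lemma 1. The additive error in Lemma 2(b) can therefore be made relative:

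$$E[\Phi(H_{\ell-1})\mid H_\ell]\le2^{-j}(1+\theta_\ell)\Phi(H_\ell),\qquad\theta_\ell=3j^22^jc_j^{-1}q_\ell^{-1/4}. \tag{10}$$

Let $\ell_1\ge\ell_0$ be the least integer with $\sum_{\ell>\ell_1}\theta_\ell\le1$. Since $q_\ell^{-1/4}=O(2^{-\ell/8})$, we have $2^{\ell_1}\le\epsilon^{-2}2^{O(j^2\log(j+1))}$. Put $\ell^*=\min\{\ell_1,L\}$. The product of the factors $1+\theta_\ell$ over $\ell^*<\ell\le L$ is less than 3, so (9) and (10) give

$$E\,\Phi(H_{\ell^*})\le6\,(r2^{\ell_1})^j\prod_iy_{k_i}.$$

The output routes form a bundle contained in $H_{\ell^*}$. If $k_1,\dots,k_j$ lie on different output routes, then $\Phi(H_{\ell^*})\ge c_j$, by (4) and Lemma 1. Markov's inequality bounds the probability of this event by

$$6c_j^{-1}2^{j\ell_1}\prod_i(ry_{k_i}),$$

which proves (3). The level $\ell^*$ is used only in the analysis, so one distribution works for every $j$. $\blacksquare$

## 4. MULTIPLE EVADERS AND MULTIPLE INTERDICTORS

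We return to $Q_{r,m}$, with $r\ge2$. With the coefficients $a_j$ of (1), define

$$W=\sum_{j=1}^{\min\{m,r\}}a_j\binom mj\frac{(r)_j}{f^j}. \tag{11}$$

For instance, if the narco loses 1 only when every evader is caught, and $m\ge r$, then $W=(m)_r/f^r$. We compare $v^*$ with $W$ by giving a strategy for each player.

**Lemma 3.** *Suppose that $f\ge r$. By placing the interdictors independently according to $\mathbf x^*$,* **P1** *guarantees at least $\max\{2^{-m},(1-r/f)^m\}\,W$.*

**Proof.** Fix the routes, and let $X_a$ count the evaders detected by the first $a$ interdictors. Given their outcomes, $X_{a+1}-X_a$ is a nonnegative integer with mean at least $(r-X_a)/f$.

For a function $\psi$ on $\{0,\dots,r\}$, write $\Delta\psi(x)=\psi(x+1)-\psi(x)$ and

$$T\psi(x)=\psi(x)+\frac{r-x}{f}\Delta\psi(x),$$

omitting any term whose coefficient is zero. If $\psi$ is nondecreasing and convex, then $E\psi(X_{a+1})\ge E\,T\psi(X_a)$. Moreover, for $d=1,2$ and $0\le x\le r-d$,

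$$\Delta^dT\psi(x)=\Big(1-\frac{r-x}f\Big)\Delta^d\psi(x)+\frac{r-x-d}f\Delta^d\psi(x+1).$$

So $T\psi$ is also nondecreasing and convex. By induction, $E\varphi(X)\ge T^m\varphi(0)=E\varphi(B)$, where $B$ is the position after $m$ steps of a chain that starts at 0, moves from $x$ to $x+1$ with probability $(r-x)/f$, and otherwise stays put.

By (1), $E\varphi(B)\ge\sum_ja_jP(B\ge j)$. Let $j\le\min\{m,r\}$. The event that the first $j$ steps all move gives

$$P(B\ge j)\ge\frac{(r)_j}{f^j}\ge2^{-m}\binom mj\frac{(r)_j}{f^j}.$$

The event that exactly $j$ steps move gives

$$P(B\ge j)\ge\binom mj\frac{(r)_j}{f^j}\Big(1-\frac rf\Big)^{m}.\qquad\blacksquare$$

**Lemma 4.** *Suppose that* **P2** *uses random arc-disjoint routes such that, for all $j\le\min\{m,r\}$, any distinct arcs $k_1,\dots,k_j$ lie on different routes with probability at most $\Lambda\,(r)_j\prod_iy^*_{k_i}$. Then his expected loss is at most $\Lambda W$.*

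**Proof.** Fix the positions of the interdictors. Each meets at most one evader. So $\binom Xj$ is at most the number of sets of $j$ interdictors who detect $j$ different evaders. A given set can do this only if its arcs are distinct and lie on different routes, and all its inspections succeed. By (2), this has probability at most $\Lambda(r)_j/f^j$. Now use $(X-j+1)^+\le\binom Xj$ in (1). $\blacksquare$

**Theorem 3.** *Suppose that $(r-1)\beta\le1-\epsilon$ for some $\epsilon>0$. Then, for every $m$ and every nondecreasing concave utility,*

$$2^{-m}\,W\le v^*\le3^m\kappa_m\epsilon^{-2m}\,W.$$

*Both bounds are guaranteed by efficiently samplable strategies that do not depend on the utility. The strategy of* **P2** *does not depend on $m$ either.*

**Proof.** Since $(r-1)\beta<1$, every cut has at least $r$ forward arcs. Each has capacity $1/p_k\ge1$, so $f\ge r$ and Lemma 3 applies. For the upper bound, apply Theorem 2 to $\mathbf y^*$. Because $(r)_j/r^j\ge j!/j^j\ge3^{-j}$, Lemma 4 holds with $\Lambda=3^m\kappa_m\epsilon^{-2m}$. $\blacksquare$

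The hypothesis is the evader's counterpart of the condition $m\mathbf x^*\le\mathbf 1$, under which Washburn and Wood solve the game with several interdictors. It holds whenever $r-1\le(1-\epsilon)f\min_kp_k$.

### 4.1. Planar Networks

Road and river networks are often planar. There the face potentials of planar flow theory (see Hassin 1981) give a simple strategy that is asymptotically optimal.

**Theorem 4.** *If $G$ is planar and $2r\beta<1$, then*

$$(1-r\beta)^m\,W\le v^*\le(1-2r\beta)^{-m}\,W.$$

**Proof.** The lower bound follows from Lemma 3, since $1/f\le\beta$.

For the upper bound, embed the support of $\mathbf y^*$ in the plane, and let $\mathbf d$ be the incidence vector of a route in it. Then $\mathbf y^*-\mathbf d$ is balanced at every node. So there is a real potential on the faces with $y_k^*-d_k=h_k'-h_k$, where $h'_k$ and $h_k$ are the potentials to the left and right of arc $k$. For $\xi\in[0,1)$, put

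$$z_k(\xi)=d_k+\lfloor h'_k+\xi\rfloor-\lfloor h_k+\xi\rfloor=\lfloor h_k+y_k^*+\xi\rfloor-\lfloor h_k+\xi\rfloor.$$

The first expression shows that $\mathbf z(\xi)$ satisfies the balance equations of a unit flow. The second shows that its entries are 0 or 1. As the support is acyclic, $\mathbf z(\xi)$ is a route. Viewing $[0,1)$ as a circle, this route uses arc $k$ exactly when $\xi$ lies in an interval of length $y_k^*$.

Choose $\xi_1,\dots,\xi_r$ in turn, each uniformly among the points at distance more than $\beta$ from all the earlier ones. The resulting routes are arc-disjoint. Given the earlier choices, each route uses arc $k$ with probability at most $y_k^*/(1-2r\beta)$. So Lemma 4 holds with $\Lambda=(1-2r\beta)^{-m}$. $\blacksquare$

### 4.2. The Threshold Is Sharp

Theorem 2 fails at $\epsilon=0$, as a network of $r-1$ parallel arcs shows. The next result shows that no other efficient method can replace Theorem 3 there, unless P = NP.

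**Theorem 5.** *Fix $r=m\ge2$. Let inspections be all-or-nothing, and let the narco lose 1 if every evader is caught and 0 otherwise. It is NP-hard to approximate $v^*$ within a factor $2^{|A|}$, even when every optimal single-evader flow has $(r-1)\beta\le1$.*

**Proof.** Given a directed graph $D$ and distinct nodes $s_1,t_1,s_2,t_2$, it is NP-complete to decide whether $D$ has arc-disjoint $s_1$-$t_1$ and $s_2$-$t_2$ paths (Fortune, Hopcroft and Wyllie 1980). We may assume that $t_1$ is reachable from $s_1$.

Add nodes $s$ and $t$, the arcs $(s,s_1)$, $(s,s_2)$, $(t_1,t)$ and $(t_2,t)$, and $r-2$ direct arcs $(s,t)$. Let $\alpha=4^{-|A|-1}|A|^{-r}$. Give $(s,s_2)$ and $(t_2,t)$ detection probability $\alpha$, and give all other arcs detection probability $\alpha^2$. Then $f\ge(r-1)/\alpha^2$, so (2) gives $(r-1)\beta\le1$.

If the two paths exist, **P2** uses them together with the direct arcs. Catching everyone then takes one successful inspection on each route, so $v^*\le\alpha^{2r-1}$.

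Suppose that the two paths do not exist, and consider any $r$ routes.

- If two routes share an arc, then at most $r-1$ arcs meet all the routes. Inspecting them catches everyone with probability at least $\alpha^{2r-2}$.
- If the routes are disjoint, then the two that pass through $D$ join $s_1$ to $t_2$ and $s_2$ to $t_1$. Inspecting $(s,s_2)$, $(t_2,t)$ and the direct arcs catches everyone with probability $\alpha^{2r-2}$.

Placing the interdictors independently and uniformly therefore guarantees $v^*\ge|A|^{-r}\alpha^{2r-2}$. This exceeds the bound in the first case by a factor $4^{|A|+1}$. $\blacksquare$

## 5. CONCLUSIONS AND RECOMMENDATIONS

Against one interdictor, a concave utility merely changes the arc capacities, and a maximum flow and minimum cut still solve the game. Against several, the narco must control correlations between his routes. We have shown that he can do so while keeping the routes disjoint, provided that $(r-1)\beta$ is bounded away from 1 from below. In that range the coordinator needs no knowledge of the narco's attitude to risk. Independent inspections of the Washburn–Wood cut are optimal within a factor depending only on $m$ and $\epsilon$. In planar networks they are asymptotically optimal as $mr\beta\to0$.

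Three questions remain open. We do not know whether $v^*/W\to1$ as $\beta\to0$ in nonplanar networks, even for $r=m=2$. We do not know whether $\kappa_j$ can be reduced to $2^{O(j)}$. Finally, Theorem 5 uses all-or-nothing inspections, and the game may be easier beyond the threshold when evaders on the same arc are detected independently.
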